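# Exact Conditional Inference for Balance in Signed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Signed networks record both friendship and enmity, and balance theory predicts that their triangles tend to carry an even number of negative edges. An excess of such triangles can also arise because some nodes are more hostile than others, or because signs depend on embeddedness. Conditioning on the topology, all signed degrees, and the number of negative edges at each embeddedness level removes these effects exactly, but it has been unclear how much evidence survives. We study this question in an exponential family with triangle coupling $\theta$ on a fixed graph with $n$ nodes and $T$ triangles. No model is assumed for the graph. Suppose that the nuisance effects are bounded, $|\theta|$ times the largest embeddedness is bounded, each node lies in $o(T)$ triangles, and $T/n$ exceeds a large constant. We prove that the exact conditional confidence interval for $\theta$ then has length $O_p(T^{-1/2})$, even when degrees are bounded. No method improves this rate at $\theta=0$, even if the nuisance effects are known to vanish. If also $T/n\to\infty$ and the largest embeddedness is $o(T^{1/2})$, we obtain a conditional central limit theorem for the centered triangle count and a lower bound on local power. The bound equals the Neyman–Pearson envelope when the nuisance effects vanish. For the signed-degree null, the optimal detection rate is attained in polynomial time. In contrast, the $z$-score from a fitted maximum-entropy null can diverge when signs are independent.

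## 1 Introduction

### 1.1 Motivation and Overview

Relations among people, states or proteins can be cooperative or antagonistic. A *signed network* records this by giving each edge a positive or negative sign. A triangle is *balanced* if the product of its signs is positive, and balance theory (Heider, 1946; Cartwright and Harary, 1956) asserts that such triangles are preferred.

Evidence for this preference must be measured against a baseline, and conclusions depend on the baseline chosen. Negative edges concentrate on particular nodes. They also differ from positive edges in *embeddedness*, the number of triangles containing an edge. Both effects change the proportion of balanced triangles without any interaction between signs.

Chen, Wang and Tang (2024) construct accurate confidence intervals for that proportion under a signed graphon model. They point out that their baseline ignores both effects. They leave open the problem of inference under conditional null models, and identify the conditional distribution and the power analysis as the obstacles.

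Validity of a conditional test is automatic. The difficulty is that conditioning on signed degrees imposes $n$ constraints. The null law is then uniform over the subgraphs of the observed graph with prescribed degrees, a family that includes random perfect matchings of arbitrary graphs. No general asymptotic formula describes this law. When degrees are bounded, the node effects cannot be estimated consistently either.

In this work, we analyze the power of conditional inference without describing that law. Our contributions are as follows.

1. We prove a finite-sample bound on the length of the exact conditional interval. It applies to any graph and any additive conditioning statistic that satisfy an entropy condition, provided the nuisance effects are bounded (Theorem 3.1).
2. For signed degrees and embeddedness counts together, a large constant number of triangles per node suffices. This gives the optimal rate $T^{-1/2}$ when the total coupling on each edge is bounded and each node lies in $o(T)$ triangles (Theorem 3.2 and Proposition 3.3). Some lower bound on $T/n$ is necessary (Proposition 4.1).
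3. When $T/n\to\infty$, however slowly, and embeddedness is $o(T^{1/2})$, the centered triangle count is asymptotically normal and independent of everything conditioned on. At unbiased signs, conditioning then costs no local power (Theorem 3.4).
4. For signed degrees, valid polynomial-time tests attain the same detection rate (Theorem 3.5). Replacing conditioning by fitting can drive the type-I error to one (Proposition 4.2).

### 1.2 Related Works

Leskovec et al. (2010) shuffle signs over all edges. Feng et al. (2022) shuffle within embeddedness levels and prove a central limit theorem for the resulting test. Neither controls for node effects. Hao and Kovács (2024) and Gallo et al. (2024) do so by fitting independent signs whose expected signed degrees match the data. The graphon approach of Chen, Wang and Tang (2024), extended to dynamic networks by Shang et al. (2026), treats the topology as random. Exponential families for signed triangles appear in Belaza et al. (2017) and are surveyed by Vaccario et al. (2026).

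Conditioning is the classical remedy for incidental parameters (Neyman and Scott, 1948; Andersen, 1970). That theory uses independent groups of observations, whereas here every edge carries two nuisance parameters. The closest work on networks is that of Pelican and Graham (2020), who construct exact, locally best tests for strategic interaction given the degrees of a directed network. Optimality among conditional tests does not determine how much power those tests have, which is the question studied here. Graham (2017) eliminates node effects using four-node configurations, an idea we borrow for one of our tests. Chatterjee et al. (2011) and Barvinok and Hartigan (2013) analyze prescribed degrees when the host graph is complete and degrees are large. Estimation of an interaction from one sample has been studied without nuisance parameters (Mukherjee et al., 2022), and with error bounds that grow with the complexity of the nuisance class (Kandiros et al., 2021). Our bound has no such factor.

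Our main argument is modeled on lower bounds for the one-way gap-Hamming problem (Woodruff, 2004; Jayram et al., 2008): a short message about one vector cannot locate its inner product with an independent vector. We handle dependence with the coupling of Edwards and Sokal (1988). Proving a conditional limit theorem through two conditionally independent copies goes back to Hoeffding (1952); see also Diaconis and Freedman (1984).

**Notation.** The observed graph has nodes $1,\dots,n$, edge set $\mathcal E$, $m$ edges and $T\ge1$ triangles. We identify a triangle $\Delta$ with its three edges. The embeddedness of $e$ is $t_e$, and $t_*=\max_e t_e$. The largest number of triangles at a node is $T_*$, so $t_*\le T_*$. We write $\Phi$ for the standard normal distribution function and $z=\Phi^{-1}(1-\alpha)$. Positive constants $c,C$ may change from line to line.

## 2 Methodology

### 2.1 A Model for Signs on a Fixed Topology

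Let $A_e\in\{-1,1\}$ be the sign of edge $e$. The number of balanced triangles minus the number of unbalanced ones is
$$S(A)=\sum_{\Delta}\prod_{e\in\Delta}A_e .$$
Give each edge a known vector $y_e$ of any dimension, and define the *additive statistic* $Y(A)=\sum_e y_eA_e$.

**Definition 2.1** (Balance model with dyadic effects). The signs have law
$$\mathrm{pr}_{\theta,\beta}(A)\propto\exp\{\beta^{\top}Y(A)+\theta S(A)\}.$$
The model is *balance-free* if $\theta=0$. The signs are then independent with means $\mu_e=\tanh(\beta^\top y_e)$.

In the *degree model*, $Y$ lists the sum of the signs at each node, so $\beta^\top y_{ij}=\beta_i+\beta_j$. In the *degree–embeddedness model*, $Y$ also lists the sum of the signs at each embeddedness level. This adds an unrestricted function of $t_{ij}$ to $\beta_i+\beta_j$.

### 2.2 Inference Procedure

Given $Y$, the law of $A$ is proportional to $e^{\theta S}$ on a level set of $Y$ and does not involve $\beta$. Let $S_{\rm obs}$ be the observed value of $S$, and put
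$$p^+(\vartheta)=\mathrm{pr}_\vartheta(S\ge S_{\rm obs}\mid Y),\qquad p^-(\vartheta)=\mathrm{pr}_\vartheta(S\le S_{\rm obs}\mid Y).$$
The *conditional test* rejects $\theta=0$ when $p^+(0)\le\alpha$. The *conditional interval* is
$$\widehat I=\{\vartheta:\ p^+(\vartheta)>\alpha/2,\ p^-(\vartheta)>\alpha/2\}.$$
By monotone likelihood ratio, $p^+$ is nondecreasing and $p^-$ is nonincreasing. For every graph and every $\beta$, the test has level $\alpha$ and the interval has coverage at least $1-\alpha$ (Lehmann and Romano, 2005, Chapter 4).

We next measure how much $Y$ can reveal. For $F\subseteq\mathcal E$, let $Y_F=\sum_{e\in F}y_eA_e$, and let $H(F)$ be the logarithm of the number of possible values of $Y_F$. This is nondecreasing in $F$. For $\mathcal E_0\subseteq\mathcal E$, define
$$\mathcal E_0(s)=\{e\in\mathcal E_0:t_e\ge s\},\qquad \Lambda(\mathcal E_0)=\sum_{s\ge1}H(\mathcal E_0(s)),$$
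$$N_\theta(\mathcal E_0)=\sum_{\Delta:\ \Delta\cap\mathcal E_0\neq\emptyset}\exp\Big(-2|\theta|\sum_{e\in\Delta}t_e\Big).$$
Thus $\Lambda$ bounds the information in $Y$ about the signs on $\mathcal E_0$, weighted by embeddedness. The quantity $N_\theta$ counts the triangles meeting $\mathcal E_0$, discounting those that the coupling may freeze.

**Proposition 2.2.** *Consider the degree or degree–embeddedness model with $T\ge n$, and let $\kappa(x)=40x^{-1/12}\log(2+x)$. There is a set $\mathcal E_0$, computable from the graph in polynomial time, that meets all but $\kappa(T/n)T$ triangles and satisfies $\Lambda(\mathcal E_0)\le\kappa(T/n)T$.*

## 3 Theoretical Results

Our first result holds for any additive statistic. The set $\mathcal E_0$ enters only the analysis.

**Theorem 3.1.** *Assume:*

*(a) (Bounded effects) $|\mu_e|\le1-2p$ for all $e$, where $0<p\le1/2$;*

*(b) (Entropy condition) some $\mathcal E_0$ has $N=N_\theta(\mathcal E_0)>0$ and $\Lambda(\mathcal E_0)\le pN/100$.*

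*Then, for every $r\ge2$,*
$$\mathrm{pr}_{\theta,\beta}\Big\{\widehat I\not\subseteq\Big(\theta-\frac r{\sqrt N},\ \theta+\frac r{\sqrt N}\Big)\Big\}\le C\Big\{\Big(\frac{\log r}{r}\Big)^{1/2}+\Big(\frac{T_*}{N}\Big)^{1/4}\Big\},\tag{1}$$
*where $C$ depends only on $p$ and $\alpha$. If $\theta\ge r/\sqrt N$, the right side also bounds the type-II error of the conditional test.*

For the two models of main interest, Condition (b) can be replaced by a count of triangles.

**Theorem 3.2.** *Fix $p,L,\epsilon>0$. There is a constant $K=K(p,L)$ with the following property. Assume Condition (a), $|\theta|t_*\le L$, and either*

*(c1) the model is the degree or degree–embeddedness model and $T\ge Kn$; or*

*(c2) the model is the degree model and $T\ge(1+\epsilon)m$.*

*Then the conclusions of Theorem 3.1 hold with $T$ in place of $N$ and $C=C(p,L,\epsilon,\alpha)$. In particular, if $T_*=o(T)$, then $\widehat I$ has length $O_p(T^{-1/2})$, and the power tends to one whenever $\theta\sqrt T\to\infty$.*

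The condition $|\theta|t_*\le L$ bounds the total coupling on an edge. Since $L$ is arbitrary, it is not a weak-dependence assumption. It is compatible with $\theta\sqrt T\to\infty$ when $t_*=o(T^{1/2})$. No expansion, connectivity or exchangeability is required. On bounded-degree graphs, the theorem gives root-$n$ inference in the presence of $n$ nuisance parameters.

The rate cannot be improved on any graph.

**Proposition 3.3.** *For every graph, the total variation distance between $\mathrm{pr}_{\theta,0}$ and $\mathrm{pr}_{0,0}$ is at most $C|\theta|\sqrt T$, where $C$ is universal.*

Hence no test detects $\theta=o(T^{-1/2})$, even if $\beta$ is known to be zero. Likewise, under $\mathrm{pr}_{0,0}$, any valid interval contains both $0$ and $\delta T^{-1/2}$ with probability at least $1-2\alpha-C\delta$.

We now turn to the conditional distribution. Define the centered triangle count and its null variance,
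$$S_3=\sum_\Delta\prod_{e\in\Delta}(A_e-\mu_e),\qquad V=\sum_\Delta\prod_{e\in\Delta}(1-\mu_e^2).$$

**Theorem 3.4.** *Consider a sequence of models satisfying Condition (a) with fixed $p$, such that $T_*=o(T)$ and $t_*=o(T^{1/2})$. Assume:*

*(d) some $\mathcal E_0$ meets all but $o(T)$ triangles and has $\Lambda(\mathcal E_0)=o(T)$.*

*Then the following hold.*

1. *If $\theta=0$, then $\sup_x|\mathrm{pr}(S_3\le x\sqrt V\mid Y)-\Phi(x)|\to0$ in probability.*
2. *If $\theta\sqrt V\to\tau\in(0,\infty)$, the conditional test has power at least $\Phi(\tau-z)-o(1)$.*
3. *If also $\beta=0$, every level-$\alpha$ test of the simple null $\mathrm{pr}_{0,0}$ has power at most $\Phi(\tau-z)+o(1)$.*

By Proposition 2.2, Condition (d) holds in the degree and degree–embeddedness models whenever $T/n\to\infty$. At $\beta=0$ we have $S_3=S$ and $V=T$. A test protected against all node and embeddedness effects is then asymptotically as powerful as the best test that knows these effects are absent.

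Finally, we address computation in the degree model. We condition on a finer statistic $Y'$ whose level sets can be sampled.

- The *cycle statistic* uses a maximal family of edge-disjoint four-cycles, which we call *packed*. It records the sum of each two consecutive signs on a packed cycle, and the sign of each edge outside these cycles. To sample its level set, negate each packed cycle whose signs alternate, independently with probability $1/2$.
- The *cut statistic* uses a bipartition of the nodes, chosen in Section D. It records the signed degrees and the signs of all edges that do not cross the bipartition.

The corresponding test draws $B=\lceil1/\alpha\rceil$ samples from the level set. It rejects if $S_{\rm obs}$ exceeds all $B$ sampled values.

**Theorem 3.5.** *In the degree model, both tests can be run in polynomial time with level $\alpha$, for every graph and every $\beta$. Suppose that Condition (a) holds with fixed $p$, $\theta t_*\le L$, $T_*=o(T)$ and $\theta\sqrt T\to\infty$. Then the power tends to one for the cut test if $T\ge Kn$, and for the cycle test if $T\ge(1+\epsilon)m$.*

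## 4 Examples

### 4.1 Networks with Too Few Triangles

**Proposition 4.1.** *Let the graph consist of $n/3$ disjoint triangles. In the degree model, a test that has level $\alpha$ for every $\beta$ has power at most $\alpha$ against $\mathrm{pr}_{\theta,0}$, for every $\theta>0$.*

Here $T=n/3=m/3$, so neither (c1) nor (c2) can be weakened by more than a constant factor. The obstruction applies to all tests, conditional or not.

### 4.2 Fitted Null Models

Let $\widehat P$ be the maximum-entropy law of independent signs whose expected signed degrees equal the observed ones. This is the fixed-topology ensemble of Hao and Kovács (2024) and Gallo et al. (2024). Let $\widehat Z$ be $S_{\rm obs}$ standardized by the mean and variance of $S$ under $\widehat P$.

**Proposition 4.2.** *Fix $k\ge4$, and let the graph be a union of a growing number of disjoint $k$-cliques. Let the signs be independent, each negative with probability $\pi$. For all but finitely many $\pi\in(0,1)$, $\widehat Z$ tends in probability to $+\infty$ at one of the values $\pi$ and $1-\pi$, and to $-\infty$ at the other.*

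The failure occurs at arbitrarily large fixed values of $T/n$, and hence on graphs covered by Theorem 3.2.

### 4.3 Real-world Networks

The counts reported by Chen, Wang and Tang (2024) give $T/m\approx1.13$ for their protein network, $7.3$ for the U.S. Senate and $6.0$ for Wikipedia elections. All three satisfy the triangle count in (c2). We have not reanalyzed these data or run simulations. Our constants are not optimized and are too large to give numerical power guarantees at these sizes. Validity does not depend on them.

## 5 Discussions

Under the conditions above, controlling for a very large number of dyadic effects leaves the rate of inference on balance unchanged. The adjustment should be made by conditioning, since a fitted null can create evidence that is not there.

A rejection shows that the effects included in $Y$ do not explain the balanced triangles. It does not separate a triadic mechanism from unobserved factions.

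Three questions remain. Theorem 3.4 describes the centered count, and we do not determine the conditional limit law of $S$ itself when $\beta\ne0$. Theorem 3.5 covers neither the computation of $\widehat I$ nor the degree–embeddedness model. Finally, the smallest admissible $K$ is unknown.

---

# Supplemental Material

## A Proof of Proposition 2.2

Ignore edges with $t_e=0$. Call a set of edges a *group* if it is the star of a node or an embeddedness level. Each edge lies in three groups, and in both models $H(F)\le\sum_G\log(1+|G\cap F|)$, summed over groups $G$. The weights $w(G)=\sum_{e\in G}t_e$ sum to $9T$.

Put $x=T/n$ and $k=\lceil x^{1/12}\rceil$. Each group discards its $k$ edges of largest embeddedness, or all its edges if it has fewer. Let $\mathcal E_0$ consist of the edges discarded by no group.

Every edge of $G\cap\mathcal E_0$ has $t_e\le w(G)/k$. Hence at most $w(G)/k$ of the numbers $|G\cap\mathcal E_0(s)|$, $s\ge1$, are nonzero, and their sum is at most $w(G)$. Jensen's inequality and the monotonicity of $j\mapsto j\log(1+w/j)$ give
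$$\Lambda(\mathcal E_0)\le\sum_G\frac{w(G)}k\log(1+k)=\frac{9T\log(1+k)}k\le\kappa(x)T.$$

It remains to count triangles with three discarded edges. Orient each edge discarded by a star away from one node that discarded it, and call it an *arc*. Each node sends at most $k$ arcs. Call the other discarded edges *lines*. The distinct embeddedness values sum to at most $3T$, so there are at most $\sqrt{6T}$ levels and $m'\le k\sqrt{6T}$ l. Each triangle in question is of at least one of four kinds.

- Some node sends two of its arcs. There are at most $n\binom k2$ such triangles.
- It is a directed cycle. There are at most $nk^2/3$.
- One of its arcs starts at an endpoint of one of its lines. There are at most $2km'$.
- It consists of three lines. There are at most $(m')^{3/2}$.

The total is at most $k^2(n+9T^{3/4})\le10k^2x^{-1/4}T\le\kappa(x)T$. ∎

## B Proof Sketch of the Main Lemma and Theorems

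In an exponential family, inference on $\theta$ is precise when $S$ is widely spread. We therefore show that, given $Y$, the statistic $S$ does not concentrate on a scale smaller than $\sqrt T$.

We color the nodes with three colors and resample the signs between colors 2 and 3, keeping their contribution to $Y$ fixed. Because this contribution takes few values, many signs change. Because $Y$ is additive, the resampling does not look at the edges incident to color 1. The change in $S$ is then a sum of independent terms, one for each node of color 1, and such a sum cannot concentrate. An auxiliary set of frozen triangles makes this argument available when $\theta\neq0$.

## C The Main Lemma and Its Proof

Under $\mathrm{pr}_{\theta,\beta}$, define
$$\mathcal Q(\ell)=\mathbb E\sup_a\mathrm{pr}(a\le S\le a+\ell\mid Y).$$
By the tower property, $\mathcal Q(\ell)$ can only increase if we condition on more.

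**Lemma C.1.** *Assume Condition (a), and let $\ell\ge0$.*

1. *Under Condition (b), $\mathcal Q(\ell)^2\le C(\ell+\sqrt{T_*})/\sqrt N$, with $C=C(p)$.*
2. *In the degree model, if $|\theta|t_*\le L$ and $T\ge(1+\epsilon)m$, then $\mathcal Q(\ell)^2\le C(\ell+\sqrt{T_*})/\sqrt T$, with $C=C(p,L,\epsilon)$. This remains true when $Y$ is replaced by the cycle statistic.*

### C.1 Reduction to independent signs

Mark each triangle with probability $q=1-e^{-2|\theta|}$, independently of the other marks and of $A$. Let $\omega$ be the set of marked triangles whose sign product equals $\operatorname{sign}\theta$.

In the joint law of $(A,\omega)$, a triangle outside $\omega$ contributes the factor $e^{-|\theta|}$ whatever its signs, because $e^{|\theta|}(1-q)=e^{-|\theta|}$. A triangle in $\omega$ contributes $qe^{|\theta|}$ times the indicator that its product is $\operatorname{sign}\theta$.

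Call an edge *free* if it lies in no triangle of $\omega$. Given $\omega$ and the signs of the other edges, the free signs are therefore independent with means $\mu_e$. An edge that lies in no marked triangle is free.

### C.2 A resampled copy

Fix a coloring of the nodes with colors 1, 2 and 3, to be chosen below. Edges between colors 2 and 3 are *base edges*. Edges with exactly one endpoint of color 1 are *side edges*.

Let $F$ be the set of free base edges. Define $A'$ to equal $A$ outside $F$, and draw $A'_F$ uniformly from the sign vectors with the same value of $Y_F$. We take $A'_F$ to be a function of $F$, $Y_F$ and an independent uniform variable $\zeta$.

Given $(\omega,A_{\mathcal E\setminus F},Y_F)$, the vector $A_F$ is itself uniform on this level set. So $A$ and $A'$ are conditionally independent and identically distributed. These conditioning variables determine $Y$. Two values in one interval of length $\ell$ differ by at most $\ell$, so Jensen's inequality gives
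$$\mathcal Q(\ell)^2\le\mathrm{pr}\{|S(A)-S(A')|\le\ell\}.\tag{2}$$

For a node $i$ of color 1, let $D_i$ count the triangles at $i$ that have two free side edges and a base edge on which $A$ and $A'$ differ. Put $D=\sum_iD_i$.

Condition on $\omega$, $\zeta$ and all signs except those of the free side edges. This fixes $A_F$, $A'_F$ and each $D_i$. The free side signs remain independent with means $\mu_e$. Up to a constant, $S(A)-S(A')$ equals $\sum_iZ_i$, where
$$Z_i=\sum_{jk}(A_{jk}-A'_{jk})A_{ij}A_{ik}$$
and $jk$ ranges over the base edges that form a triangle with $i$.

The $Z_i$ depend on disjoint sets of side edges, so they are independent. Each is a polynomial of degree at most two whose quadratic part has $D_i$ coefficients equal to $\pm2$. Hence $\mathrm{var}(Z_i)\ge4v^2D_i$, where $v=4p(1-p)$.

Let $Z_i^*$ be an independent copy of $Z_i$. Lemma G.2 and the Paley–Zygmund inequality give
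$$\mathrm{pr}\{(Z_i-Z_i^*)^2\ge\mathrm{var}(Z_i)\}\ge c .$$
Thus, if $D_i>0$, no interval of length $v\sqrt{D_i}$ carries more than $\sqrt{1-c}$ of the mass of $Z_i$. These lengths are at most $\sqrt{T_*}$. By Lemma G.1, the conditional probability of the event in (2) is at most $C(\ell+\sqrt{T_*})/\sqrt D$. Consequently, for every $d>0$,
$$\mathcal Q(\ell)^2\le\mathrm{pr}(D<d)+C(\ell+\sqrt{T_*})/\sqrt d.\tag{3}$$

### C.3 Proof of Lemma C.1 (1)

Call a triangle *selected* if it has a base edge in $\mathcal E_0$ and the opposite node has color 1. Under a uniformly random coloring, a triangle meeting $\mathcal E_0$ is selected with probability at least $2/27$. Fix a coloring for which the selected triangles contribute at least $2N/27$ to the sum defining $N$.

Let $J$ count the selected triangles with three free edges. Let $J_0\le J$ count those that have no edge in a marked triangle. Then $\mathbb EJ_0\ge2N/27$. No triangle shares an edge with each of two node-disjoint triangles. The indicators in $J_0$ are therefore independent for node-disjoint triangles, and $\mathrm{var}(J_0)\le3T_*\mathbb EJ_0$. Chebyshev's inequality gives
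$$\mathrm{pr}(J<N/18)\le CT_*/N.\tag{4}$$

Let $a_e$ be the number of triangles counted by $J$ with base edge $e$, and put $F_s=\{e:a_e\ge s\}$ for $1\le s\le t_*$. These sets are determined by $\omega$. They satisfy $F_s\subseteq F\cap\mathcal E_0(s)$ and $\sum_s|F_s|=J$. If $d_s$ is the Hamming distance between $A$ and $A'$ on $F_s$, then $D\ge\sum_sd_s$.

Condition on $\omega$, $\zeta$ and the signs outside $F_s$. By additivity, $A'_F$ is now a function of $Y_{F_s}$, so it takes at most $e^{H(F_s)}$ values. Each sign in $F_s$ differs from any fixed value with probability at least $p$, independently. Summing over the possible values of $A'_F$ gives
$$\mathbb E(e^{-d_s}\mid\omega)\le e^{H(F_s)}(1-p+p/e)^{|F_s|}\le\exp\{H(F_s)-p|F_s|/2\}.$$
Hence $R_s=p|F_s|/2-H(F_s)-d_s$ satisfies $\mathbb ER_s^+\le\mathbb Ee^{R_s}\le1$, and
$$D\ge pJ/2-\Lambda(\mathcal E_0)-\sum_{s\le t_*}R_s^+ .$$
The last sum exceeds $pN/200$ with probability at most $200t_*/(pN)$. Since $1/36-1/100-1/200>1/100$, Condition (b) and (4) give
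$$\mathrm{pr}(D<pN/100)\le CT_*/N.$$
Insert this in (3). If $T_*\le N$, then $T_*/N\le\sqrt{T_*/N}$ and the claim follows. Otherwise it is trivial. ∎

### C.4 Proof of Lemma C.1 (2)

The signed degrees are linear functions of the cycle statistic. So the degree model is a submodel of the model defined by that statistic, and it suffices to take $Y$ to be the cycle statistic.

Suppose that $g$ cycles are packed. Two triangles with a common edge contain a four-cycle. By maximality, at most $(m-4g)/3$ triangles have no packed edge. At most $4g$ triangles have all their nodes on one packed cycle. Thus at least $T-m\ge cT$ triangles share an edge with a packed cycle that avoids their third node. Assign one such cycle to each.

Call one of these triangles *selected* if its cycle consists of base edges and its third node has color 1. This has probability $2\cdot3^{-5}$ under a random coloring, so we can fix a coloring with at least $cT$ selected triangles.

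A selected triangle and its cycle have six edges in all. Let $J_0$ count the selected triangles for which none of the six lies in a marked triangle. Then $\mathbb EJ_0\ge ce^{-12L}T$.

An edge is among the six edges of at most $5t_*$ selected triangles, so one mark affects at most $15t_*$ terms of $J_0$. Each term depends on at most $6t_*$ marks. Since $q\le2|\theta|$, the Efron–Stein inequality gives
$$\mathrm{var}(J_0)\le q\cdot15t_*\cdot6t_*T\le180Lt_*T.$$
So at least $cT$ selected triangles have six free edges, except with probability $Ct_*/T$.

Given $\omega$, each packed cycle contained in $F$ alternates with probability at least $2p^4$, and is then negated in $A'$ with probability $1/2$. These events are independent across cycles, and each cycle is assigned to at most $4t_*$ triangles. A second application of Chebyshev's inequality gives $\mathrm{pr}(D<cT)\le Ct_*/T$. The claim follows from (3). ∎

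## D Proofs of Theorems 3.1, 3.2 and 3.5

**Proof of Theorem 3.1.** Condition on $Y$. Let $\mathcal F$ be the distribution function of $S$ at the true $\theta$, and let $Q=\sup_a\mathrm{pr}_\theta(a\le S\le a+\ell\mid Y)$. For $\eta>0$ and any $s$,
$$\mathrm{pr}_{\theta-\eta}(S\ge s\mid Y)=\frac{\mathbb E_\theta(e^{-\eta S}1\{S\ge s\}\mid Y)}{\mathbb E_\theta(e^{-\eta S}\mid Y)}\le\frac{e^{-\eta\ell}}{\mathcal F(s-\ell)}.$$
Therefore $p^+(\theta-\eta)>\alpha/2$ implies $\mathcal F(S_{\rm obs})\le2e^{-\eta\ell}/\alpha+Q$. Since $\mathrm{pr}\{\mathcal F(S_{\rm obs})\le u\mid Y\}\le u$ for $u\ge0$,
$$\mathrm{pr}\{p^+(\theta-\eta)>\alpha/2\}\le2e^{-\eta\ell}/\alpha+\mathcal Q(\ell).$$
The same bound holds for $p^-(\theta+\eta)$.

Outside these two events, monotonicity gives $\widehat I\subseteq(\theta-\eta,\theta+\eta)$. It also gives $p^+(0)\le\alpha/2$ if $\theta\ge\eta$. Take $\eta=r/\sqrt N$ and $\ell=(\log r)/\eta$, and apply Lemma C.1 (1). ∎

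**Proof of Theorem 3.2.** Choose $K\ge1$ so that $\kappa(x)\le pe^{-6L}/400$ for all $x\ge K$. Under (c1), the set in Proposition 2.2 has $N_\theta(\mathcal E_0)\ge e^{-6L}T/2$ and satisfies Condition (b), so Lemma C.1 (1) applies. Under (c2), Lemma C.1 (2) applies. In both cases $\mathcal Q(\ell)^2\le C(\ell+\sqrt{T_*})/\sqrt T$, and the preceding proof goes through with $T$ in place of $N$. ∎

**Proof of Theorem 3.5.** We first choose the bipartition. If $T<n$, take any. Otherwise assign each triangle that meets the set $\mathcal E_0$ of Proposition 2.2 to one of its edges in $\mathcal E_0$. The greedy algorithm for weighted maximum cut finds a bipartition that cuts the assigned edge of at least half of these triangles.

Let $\mathcal E_1$ be the set of crossing edges in $\mathcal E_0$. On sets of crossing edges, the cut statistic and the degree statistic have the same $H$. Hence, if $T\ge Kn$ and $|\theta|t_*\le L$,
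$$N_\theta(\mathcal E_1)\ge e^{-6L}T/4,\qquad\Lambda(\mathcal E_1)\le\kappa(T/n)T\le pN_\theta(\mathcal E_1)/100.\tag{5}$$

*Sampling.* A level set of the cut statistic corresponds to the subgraphs of the crossing graph with prescribed negative degrees $d_i$. We use the reduction of Tutte (1954). For each crossing edge $e=ij$, create two adjacent vertices $e_i$ and $e_j$. For each node $i$, create $d_i$ vertices adjacent to all the $e_i$. This graph is bipartite, and each admissible subgraph corresponds to exactly $\prod_id_i!$ of its perfect matchings.

By Lemma G.5, the level set can be sampled in polynomial time to within total variation $\delta=\{B^2(B+1)T\}^{-1}$. The cycle statistic is sampled exactly, and a maximal packing can be found greedily.

*Level.* Under the null, the data and $B$ exact samples are exchangeable. So the rejection probability is at most $1/(B+1)+B\delta\le1/B\le\alpha$.

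*Power.* Let $p'$ be the exact conditional $p$-value given $Y'$. For any $u\in(0,1)$, the type-II error is at most $\mathrm{pr}(p'>u)+Bu+B\delta$. The proof of Theorem 3.1, applied at level $u$, shows that the first term tends to zero. For the cut test we use (5) and Lemma C.1 (1), and for the cycle test we use Lemma C.1 (2). Finally, let $u\to0$. ∎

## E Proofs of Proposition 3.3 and Theorem 3.4

In the next two lemmas the signs are independent with arbitrary means $\mu_e$, not necessarily of the form in Definition 2.1. Put $x_e=A_e-\mu_e$ and $v_e=1-\mu_e^2$. Then
$$S=\mathbb ES+\sum_ec_ex_e+S_2+S_3,\tag{6}$$
where
$$c_e=\sum_{\Delta=\{e,f,g\}}\mu_f\mu_g,\qquad S_2=\sum_{\Delta=\{e,f,g\}}(\mu_ex_fx_g+\mu_fx_ex_g+\mu_gx_ex_f).$$

Two edges lie in at most one common triangle. So a quadratic form with bounded coefficients, supported on such pairs, has Frobenius norm $O(\sqrt T)$. Its absolute row sums are $O(t_*)$, so its operator norm is $O(\min\{t_*,\sqrt T\})$.

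**Lemma E.1.** *If $|\lambda|\le c/\min\{t_*,\sqrt T\}$, then $\mathbb Ee^{\lambda S_j}\le e^{C\lambda^2T}$ for $j=2,3$, with universal $c$ and $C$.*

*Proof.* For $S_2$, apply Lemma G.3. For $S_3$, choose each edge independently with probability $1/2$, and keep the terms of $S_3$ with exactly one chosen edge. The resulting sum averages to $3S_3/8$. Given the signs of the chosen edges, it is a quadratic form of the above kind in the other signs. Apply Jensen's inequality and then Lemma G.3. ∎

**Proof of Proposition 3.3.** Under $\mathrm{pr}_{0,0}$ we have $S=S_3$ and $\mathbb Ee^{\theta S}\ge1$. For $|\theta|\sqrt T\le c$, the $\chi^2$-divergence is therefore at most $\mathbb Ee^{2\theta S}-1\le C\theta^2T$. For larger $|\theta|$ the claim is trivial. ∎

**Lemma E.2.** *Suppose that the $v_e$ are bounded away from zero, $t_*=o(\sqrt T)$, and Condition (d) holds for an additive statistic $Y$. Then, for fixed real $t$ and $u$,*
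$$\mathbb E\left|\mathbb E\left\{\big(e^{\mathrm itS_3/\sqrt V}-e^{-t^2/2}\big)e^{\mathrm iuS_2/\sqrt V}\,\middle|\,Y\right\}\right|\to0 .$$

*Proof.* Note that $V\asymp T$. Put $\lambda=t/\sqrt V$ and $\nu=u/\sqrt V$.

*Step 1: splitting the edges.* Fix an integer $h$. Put the edges outside $\mathcal E_0$ in class $0$. Divide $\mathcal E_0$ into classes $1,\dots,h$ so that at most $3T/h$ triangles have two edges in the same positive class. A random division achieves this on average.

Let $M_k$ be the sum of the terms of $S_3$ with one edge in class $k$ and two in lower classes. Put $V_k=\mathrm{var}(M_k)$ and $g_k=e^{-\lambda^2V_k/2}$. The terms of $S_3$ are orthogonal, so
$$\mathbb E\Big(S_3-\sum_kM_k\Big)^2=V-\sum_kV_k\le3T/h+o(T).$$
Since $h$ can be taken arbitrarily large, it suffices to prove the claim with the first factor replaced by
$$e^{\mathrm i\lambda\sum_kM_k}-\prod_kg_k=\sum_{k=1}^he^{\mathrm i\lambda\sum_{j<k}M_j}\,(e^{\mathrm i\lambda M_k}-g_k)\prod_{j>k}g_j .$$

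Let $\mathcal G_k$ be generated by the signs outside class $k$ and the contribution of class $k$ to $Y$. Both $Y$ and $\sum_{j<k}M_j$ are $\mathcal G_k$-measurable. It therefore suffices to show that
$$\mathbb E\big|\mathbb E\{(e^{\mathrm i\lambda M_k}-g_k)e^{\mathrm i\nu S_2}\mid\mathcal G_k\}\big|^2=\mathbb E\big\{(e^{\mathrm i\lambda M_k}-g_k)(e^{-\mathrm i\lambda M_k'}-g_k)e^{\mathrm i\nu(S_2-S_2')}\big\}\tag{7}$$
tends to zero. Here primes refer to a copy in which class $k$ is resampled given its contribution to $Y$, using an independent uniform variable $\zeta$. The two versions $x,x'$ of class $k$ are jointly independent of the other signs.

*Step 2: the copies are nearly orthogonal.* For $e$ in class $k$, let $a_e\le t_e$ be the sum of $v_fv_g$ over the triangles $\{e,f,g\}$ in $M_k$. Given $x$ and $x'$, the forms $M_k$, $M_k'$ and $M_k-M_k'$ have variances
$$\sum_ea_ex_e^2,\qquad\sum_ea_e(x_e')^2,\qquad\sum_ea_e(x_e-x_e')^2 .$$
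The first two have mean $V_k$ and variance $O(t_*T)$, so both equal $V_k+o_p(T)$.

For real $s\ge0$, let $F=\{e:a_e>s\}\subseteq\mathcal E_0(\lfloor s\rfloor+1)$. Given $\zeta$ and the signs outside $F$, the vector $x'$ takes at most $e^{H(F)}$ values. The maximal inequality for sub-Gaussian variables gives
$$\mathbb E\Big|\sum_{e\in F}x_ex_e'\Big|\le C\sqrt{|F|\{H(F)+1\}}.$$
Integrating over $s$, and using the Cauchy–Schwarz inequality and $\sum_s|\mathcal E_0(s)|\le3T$, we obtain
$$\mathbb E\Big|\sum_ea_ex_ex_e'\Big|\le C\sqrt{T\{\Lambda(\mathcal E_0)+t_*\}}=o(T).$$
So the third variance is $2V_k+o_p(T)$.

*Step 3: averaging over the other signs.* Given $x$ and $x'$, we have $S_2-S_2'=b+W$, where $b$ is constant and $W$ is a centered linear form with coefficients $O(t_*)$. Its conditional variance $w$ satisfies $\mathbb Ew\le4\,\mathrm{var}(S_2)=O(T)$.

Expand (7) into four terms and apply Lemma G.4 to each, conditionally on $x$ and $x'$. Linear and quadratic forms are uncorrelated, so the conditional expectation is
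$$e^{\mathrm i\nu b-\nu^2w/2}\,(g_k^2-g_k^2-g_k^2+g_k^2)+o_p(1)=o_p(1).$$
Bounded convergence completes the proof. ∎

**Proof of Theorem 3.4.** Part 1 follows from Lemma E.2 with $u=0$ and Lévy's continuity theorem, applied along subsequences.

For Part 2, Brouwer's theorem gives a vector $\tilde\mu\in[-1,1]^{\mathcal E}$ with
$$\tilde\mu_e=\tanh(\beta^\top y_e+\theta\tilde c_e),\qquad\tilde c_e=\sum_{\Delta=\{e,f,g\}}\tilde\mu_f\tilde\mu_g .$$
Let $\widetilde P$ be the product law with these means, and use tildes for the quantities defined from it. Since $|\theta\tilde c_e|\le\theta t_*\to0$, we have $\max_e|\tilde\mu_e-\mu_e|\to0$ and $\widetilde V/V\to1$. By (6),
$$\frac{d\,\mathrm{pr}_{\theta,\beta}}{d\widetilde P}=\frac{e^{\theta(\widetilde S_2+\widetilde S_3)}}{\widetilde{\mathbb E}\,e^{\theta(\widetilde S_2+\widetilde S_3)}} .$$
The denominator is at least one. By Lemma E.1 and the Cauchy–Schwarz inequality, the numerator has bounded second moment. Hence $\mathrm{pr}_{\theta,\beta}$ is contiguous to $\widetilde P$.

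By Lemma E.2, every subsequential limit of $(\widetilde S_2,\widetilde S_3)/\widetilde V^{1/2}$ under $\widetilde P$ has independent coordinates, and the second is standard normal. Uniform integrability then gives
$$\widetilde S_3/\widetilde V^{1/2}\to N(\tau,1)\quad\text{in distribution under }\mathrm{pr}_{\theta,\beta}.\tag{8}$$

Round each $\tilde c_e$ toward zero to a multiple $\hat c_e$ of $1/T$, and let $Y^+=(Y,\sum_e\hat c_eA_e)$. On any edge set, the new coordinate takes at most $6T^2+1$ values. It adds at most $t_*\log(6T^2+1)=o(T)$ to $\Lambda$, so Condition (d) holds for $Y^+$.

At most $3T$ edges have $\tilde c_e\ne0$, so $\sum_e\tilde c_eA_e$ varies by at most $6$ on a level set of $Y^+$. Thus $\widetilde P(\cdot\mid Y^+)$ is within a factor $e^{6\theta}=1+o(1)$ of the uniform law on that set.

Fix $\delta>0$ and let $\mathcal R=\{\widetilde S_3>(z+\delta)\widetilde V^{1/2}\}$. Call a value of $Y^+$ *good* if $\mathcal R$ has uniform probability at most $\alpha$ on its level set. By Lemma E.2, $Y^+$ is good with probability tending to one under $\widetilde P$. By contiguity, the same holds under $\mathrm{pr}_{\theta,\beta}$.

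Consider the test that rejects when $\mathcal R$ occurs and $Y^+$ is good. Its null rejection probability given $Y^+$, and hence given $Y$, is at most $\alpha$. By (8), its power tends to $\Phi(\tau-z-\delta)$.

By the Neyman–Pearson lemma on each level set of $Y$, the randomized size-$\alpha$ test that rejects for large $S$ is at least as powerful. That test differs from the conditional test at no more than one value of $S$ on each level set. The difference in power is at most $\mathcal Q(0)$. This tends to zero by Lemma C.1 (1), since $N_\theta(\mathcal E_0)/T\to1$. Letting $\delta\to0$ proves Part 2.

For Part 3, take $\tilde\mu=0$. Then $S/\sqrt T$ tends to $N(0,1)$ under $\mathrm{pr}_{0,0}$ and to $N(\tau,1)$ under $\mathrm{pr}_{\theta,0}$. The most powerful test rejects for large $S$, so its power tends to $\Phi(\tau-z)$. ∎

## F Proofs of Propositions 4.1 and 4.2

**Proof of Proposition 4.1.** On one triangle, $\mathrm{pr}_{\theta,0}(A)=(1+A_1A_2A_3\tanh\theta)/8$. Put $a=(\tanh\theta)^{1/3}$. This law is the average of the product laws $\prod_j(1+a\xi_jA_j)/2$ over the four sign vectors $\xi$ with $\xi_1\xi_2\xi_3=1$.

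The three sums $\beta_i+\beta_j$ on a triangle can take any values, so each of these product laws is balance-free. Taking products over the triangles shows that $\mathrm{pr}_{\theta,0}$ is a mixture of null laws. ∎

**Proof of Proposition 4.2.** The fit factorizes over cliques. With $J$ cliques, the numerator of $\widehat Z$ is a sum of $J$ bounded, independent and identically distributed terms. Their mean $g(\pi)$ is a polynomial, and negating all signs shows that $g(1-\pi)=-g(\pi)$. The denominator is $O(\sqrt J)$. It suffices to show that $g\not\equiv0$ and that the denominator is positive with probability tending to one.

The fit gives no negative mass to edges at a node of negative degree zero. If the negative edges of a clique span at most three nodes, their degrees determine them, and the clique contributes zero.

Suppose instead that its negative edges are exactly two disjoint edges. By symmetry and strict concavity of entropy, the fit makes each of the six edges on their endpoints negative with probability $1/3$. The four triangles on these nodes contribute $-4$ to $S_{\rm obs}$ and $4/27$ to the fitted mean. The other triangles depend only on the sum of the six signs, and do so affinely. This sum is $2$ both in the data and in fitted expectation. Therefore
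$$g(\pi)=-\frac{112}{27}\cdot3\binom k4\pi^2+O(\pi^3),$$
so $g\not\equiv0$. A clique of this last type has positive fitted variance, and one occurs with probability tending to one. ∎

## G Technical Lemmas

**Lemma G.1** (Kolmogorov–Rogozin; Rogozin, 1961). *Write $Q(Z,\lambda)=\sup_a\mathrm{pr}(a\le Z\le a+\lambda)$. For independent $Z_i$ and $0<\lambda_i\le\lambda$,*
$$Q\Big(\sum_iZ_i,\lambda\Big)\le C\lambda\Big[\sum_i\lambda_i^2\{1-Q(Z_i,\lambda_i)\}\Big]^{-1/2}.$$

**Lemma G.2** (Hypercontractivity; O'Donnell, 2014, Chapters 9–10). *Let $W$ be a polynomial of degree at most two in independent signs, each taking both values with probability at least $p$. Then $\mathbb EW^4\le C(p)(\mathbb EW^2)^2$.*

**Lemma G.3** (Rudelson and Vershynin, 2013, proof of Theorem 1.1). *Let $x$ have independent centered coordinates bounded by $2$. Let $M$ be symmetric with zero diagonal and $\|M\|_{\rm op}\le c$. Then $\mathbb E\exp(x^\top Mx)\le\exp(C\|M\|_F^2)$.*

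**Lemma G.4.** *Let $x$ consist of independent centered signs with variances bounded away from zero. Let $f=x^\top Mx+b^\top x$, where $M$ is symmetric with zero diagonal. If $\mathrm{var}(f)=O(1)$, $\|M\|_{\rm op}\to0$ and $\|b\|_\infty\to0$, then $\mathbb Ee^{\mathrm if}=e^{-\mathrm{var}(f)/2}+o(1)$.*

*Proof.* The influence of each coordinate on $f$ is at most $4\|M\|_{\rm op}^2+\|b\|_\infty^2$, which tends to zero. We use the invariance principle (Mossel et al., 2010; O'Donnell, 2014, Chapter 11). For a multilinear polynomial of bounded degree, bounded variance and vanishing influences in such variables, it states that passing to Gaussian inputs with the same variances changes the expectation of a test function with bounded derivatives by $o(1)$.

For Gaussian inputs, a rotation gives $f=\sum_j\{\lambda_j(G_j^2-1)+\gamma_jG_j\}$, with independent standard normal $G_j$ and $\max_j|\lambda_j|\to0$. Hence
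$$\mathbb Ee^{\mathrm if}=\prod_j\frac{\exp\{-\mathrm i\lambda_j-\gamma_j^2/(2-4\mathrm i\lambda_j)\}}{(1-2\mathrm i\lambda_j)^{1/2}}=\exp\Big(-\sum_j\lambda_j^2-\frac12\sum_j\gamma_j^2\Big)+o(1).\qquad∎$$

**Lemma G.5** (Jerrum et al., 2004). *Given a bipartite graph with a perfect matching and $\delta>0$, one can sample a perfect matching whose law is within total variation $\delta$ of uniform, in time polynomial in the size of the graph and $\log(1/\delta)$.*
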